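\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{\bf The Kernel of the Infinite Dimensional Linear Quadratic Regulator without the Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear parabolic system with bounded control operator, and norm its trajectories by the cost of the Linear Quadratic Regulator (LQR) plus a weight on the initial state. Under an invertibility condition at the initial time, Aubin-Frankowski and Bensoussan showed that this is a reproducing kernel Hilbert space and expressed its kernel through the optimal closed loop. We give a shorter proof under the same hypotheses. When a control is measured by its deviation from the optimal feedback, the cost becomes a sum of two squares, and the kernel is the closed-loop solution map composed with its adjoint. The computation takes one integration by parts and one exchange of integrals. It does not use the Riccati equation.
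\end{abstract}

\section{Introduction}

This note concerns the main theorem of Aubin-Frankowski and Bensoussan \cite[Theorem~1]{AB22}. Extending the finite dimensional work \cite{A21}, it identifies the controlled trajectories of a parabolic system, normed by the LQR cost and an initial weight, as a Reproducing Kernel Hilbert Space (RKHS) in the sense of Aronszajn \cite{Aro50}. The control operator is bounded, and the sum of the initial weight and the initial Riccati operator must be invertible. The same authors have since applied kernels to estimation \cite{ABKalman}, mean field control \cite{AB24} and stochastic control \cite{AB25}. We know of no published proof of the theorem other than the original one.

That proof is a verification. It attaches four auxiliary functions to the candidate kernel and derives an inhomogeneous forward--backward system for it. This step relies on a strong form of the operator Riccati equation, stated there without proof as Claim~1. A pseudoinverse computation then shows that the resulting control has least norm, and an integration by parts gives the reproducing property.

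We derive the formula instead, from two classical ideas. The first is the completion of squares in the LQR cost; see \cite{Bro70} in finite dimension and \cite{Mik} for time-invariant well-posed systems. The second is that a linear image of a Hilbert space, with bounded evaluation maps $L(t)$, is a RKHS with kernel $L(s)L(t)^*$; see \cite[Proposition~1]{CDT} for the scalar case and its history. The square is usually completed by differentiating $(P(t)y(t),y(t))$, where $P$ is the Riccati operator. For an unbounded drift this would again call for Claim~1 or for an approximation argument. We avoid both by pairing the trajectory with an optimal adjoint state, whose equation is part of the definition of $P$, and then using Fubini's theorem. The preference for integral relations goes back to \cite{CP76,Gib79}. The Riccati equation, the auxiliary functions and the pseudoinverse computation all drop out. The completeness of the trajectory space, asserted in \cite{AB22}, is obtained along the way.

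Section~\ref{sec:lqr} fixes the setting and recalls the definition of $P$. Section~\ref{sec:kernel} proves the theorem, in Section~\ref{sec:proof}, and splits the kernel into its two natural parts. Section~\ref{sec:control} returns to optimal control. The only results we import are the basic facts on linear parabolic equations listed in Section~\ref{sec:setting}.

\section{The regulator problem in infinite dimension}\label{sec:lqr}

\subsection{Setting and notation}\label{sec:setting}

The framework is that of Lions \cite{Lions}, as in \cite{AB22}. Let $V\subset H\subset V'$ be real separable Hilbert spaces with continuous dense injections, and let $U$ be a real Hilbert space. We write $(\cdot,\cdot)$ for the inner products of $H$ and $U$, and often omit the time variable. The operators $A(t)\in\cL(V,V')$, $t\in[t_0,T]$, are bounded and measurable in $t$, and for some $\alpha>0$ and $\beta\in\mathbb R$,
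\begin{equation}\label{eq:coercive}
\langle A(t)z,z\rangle_{V'\times V}+\beta\|z\|_H^2\ge\alpha\|z\|_V^2\qquad\text{for all $z\in V$ and a.e.\ $t$.}
\end{equation}
The families $B(t)\in\cL(U,H)$, $M(t)\in\cL(H)$ and $N(t)\in\cL(U)$ are essentially bounded and, with their adjoints, strongly measurable. For some $\nu>0$,
\begin{equation}\label{eq:weights}
M(t)=M^*(t)\ge0,\qquad N(t)=N^*(t)\ge\nu I.
\end{equation}

We use the following linear theory \cite[Chapter~III, \S1]{Lions}. Functions in $L^2(\tau,T;V)$ with derivative in $L^2(\tau,T;V')$ are continuous in $H$ and obey the product rule for $(\cdot,\cdot)$. All equations are understood in this class. For $h\in H$ and $f\in L^2(\tau,T;H)$, the problem $y'+Ay=f$, $y(\tau)=h$ has exactly one solution, and $\sup_t\|y(t)\|_H\le c(\|h\|_H+\|f\|_{L^2})$ with $c$ independent of $\tau$. In terms of the evolution family $\Phi_A$ of the homogeneous equation, the solution is given by variation of constants:
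\begin{equation}\label{eq:duhamel}
y(t)=\Phi_A(t,\tau)h+\int_\tau^t\Phi_A(t,s)f(s)\,ds.
\end{equation}
The same theory covers $A$ plus a bounded measurable family in $\cL(H)$, which only changes $\beta$. After reversing time it also covers the adjoint problem $-\eta'+A^*\eta=g$, $\eta(T)=0$, with $g\in L^2(\tau,T;H)$. For such $y$ and $\eta$ the product rule gives $\frac{d}{ds}(\eta,y)=(\eta,f)-(g,y)$, hence
\begin{equation}\label{eq:parts}
(\eta(\tau),y(\tau))=\int_\tau^T\big[(g,y)-(\eta,f)\big]\,ds.
\end{equation}

A pair $(y,u)$ is \emph{admissible} if $u\in L^2(t_0,T;U)$ and
\begin{equation}\label{eq:state}
y'+Ay=Bu\quad\text{on }(t_0,T).
\end{equation}
The LQR asks for the admissible pair with prescribed $y(t_0)$ that minimizes
\[
J(y,u)=\int_{t_0}^T\big[(My,y)+(Nu,u)\big]\,dt.
\]

\subsection{The optimal feedback}

As in \cite{AB22}, the operator $P$ is defined by the optimality system. Given $\tau\in[t_0,T]$ and $h\in H$, one solves on $(\tau,T)$
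\begin{equation}\label{eq:fb}
\begin{aligned}
\xi'+A\xi&=-BN^{-1}B^*\eta,&\qquad \xi(\tau)&=h,\\
-\eta'+A^*\eta&=M\xi,& \eta(T)&=0,
\end{aligned}
\end{equation}
and sets $P(\tau)h=\eta(\tau)$. We denote by $\Phi$ the evolution family of $A+BN^{-1}B^*P$.

The next proposition says that these definitions make sense. It is classical, and \cite{AB22} recalls it without proof before stating the theorem. We prove it only to be self-contained, by the familiar device of solving the optimality system explicitly (compare \cite{LT00}).

\begin{prop}\label{prop:P}
Under \eqref{eq:coercive} and \eqref{eq:weights}, system \eqref{eq:fb} has a unique solution. The operators $P(\tau)$ are self-adjoint, nonnegative, uniformly bounded and strongly measurable in $\tau$, and
\begin{equation}\label{eq:decouple}
\eta(s)=P(s)\xi(s),\qquad \xi(s)=\Phi(s,\tau)h\qquad(\tau\le s\le T).
\end{equation}
\end{prop}

\begin{proof}
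For $g\in Y=L^2(t_0,T;H)$, let $R_sg$ be the value at time $s$ of the solution of the adjoint problem. The family $R_s\in\cL(Y,H)$ is bounded and strongly continuous. So $R_s^*$ is weakly continuous, hence strongly measurable since $Y$ is separable. By \eqref{eq:parts}, the solution of $y'+Ay=f$, $y(\tau)=h$, extended by zero before $\tau$, is the element $R_\tau^*h+\int_\tau^TR_s^*f(s)\,ds$ of $Y$. Thus \eqref{eq:fb} is equivalent to
\[
\eta(s)=R_sM\xi,\qquad (I+C_\tau M)\xi=R_\tau^*h,\qquad\text{where }\ C_\tau=\int_\tau^TR_s^*BN^{-1}B^*R_s\,ds\ge0 .
\]
Put $m=M^{1/2}\in\cL(Y)$ and $D_\tau=(I+mC_\tau m)^{-1}$. Then $I+C_\tau M$ has inverse $I-C_\tau mD_\tau m$. Hence \eqref{eq:fb} is uniquely solvable, and $P(\tau)=R_\tau mD_\tau mR_\tau^*$. Since $0\le D_\tau\le I$ and $D_\tau$ is norm continuous in $\tau$, the properties of $P$ follow. Finally, the restriction of $(\xi,\eta)$ to $[s,T]$ solves \eqref{eq:fb} with data $(s,\xi(s))$, so $\eta(s)=P(s)\xi(s)$. Substituting this in the first line of \eqref{eq:fb} gives $\xi(s)=\Phi(s,\tau)h$.
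\end{proof}

\section{The kernel of the regulator}\label{sec:kernel}

\subsection{Operator-valued reproducing kernels}

A Hilbert space $\cH$ of functions $[t_0,T]\to H$ is a RKHS with kernel $K(s,t)\in\cL(H)$ if, for all $t\in[t_0,T]$, $z\in H$ and $y\in\cH$,
\begin{equation}\label{eq:rep}
K(\cdot,t)z\in\cH\qquad\text{and}\qquad (y,K(\cdot,t)z)_{\cH}=(y(t),z).
\end{equation}

\subsection{The space of trajectories}

Let $\cH$ be the vector space of all $y$ that belong to some admissible pair. Fix a self-adjoint $J_0\ge0$ in $\cL(H)$ such that
\begin{equation}\label{eq:G}
G:=J_0+P(t_0)\ \text{ is invertible in }\cL(H),
\end{equation}
and charge each trajectory for its cheapest control:\footnote{In \cite{AB22} this control is selected at each time by a pseudoinverse of $B(t)$. As noted there, that selection attains the infimum, so the two definitions agree. Indeed it minimizes $(Nu,u)$ pointwise, and it is measurable, being $\lim_{\varepsilon\downarrow0}(\varepsilon N+B^*B)^{-1}B^*Bu$ for any control $u$ of $y$.}
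\begin{equation}\label{eq:norm}
\|y\|_{\cH}^2=(J_0y(t_0),y(t_0))+\inf\{J(y,u):\ (y,u)\text{ admissible}\}.
\end{equation}

\subsection{Identification of the kernel}\label{sec:proof}

Here is the theorem of \cite{AB22}, where the initial time in $\Phi(\cdot,t_0)$ is printed as $0$.

\begin{thm}\label{thm:main}
Under \eqref{eq:coercive}, \eqref{eq:weights} and \eqref{eq:G}, formula \eqref{eq:norm} makes $\cH$ a Hilbert space with reproducing kernel
\begin{equation}\label{eq:K}
K(s,t)=\Phi(s,t_0)G^{-1}\Phi^*(t,t_0)+\int_{t_0}^{\min(s,t)}\Phi(s,\tau)B(\tau)N^{-1}(\tau)B^*(\tau)\Phi^*(t,\tau)\,d\tau .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: change of variables.} To an admissible pair $(y,u)$ associate $e=(y_0,v)$, where
\[
y_0=y(t_0),\qquad v=u+N^{-1}B^*Py.
\]
Equation \eqref{eq:state} becomes $y'+(A+BN^{-1}B^*P)y=Bv$, which by \eqref{eq:duhamel} means
\begin{equation}\label{eq:L}
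y(t)=L(t)e:=\Phi(t,t_0)y_0+\int_{t_0}^t\Phi(t,\tau)B(\tau)v(\tau)\,d\tau .
\end{equation}
Conversely, each $e\in\cE:=H\times L^2(t_0,T;U)$ comes from exactly one admissible pair, namely $y=L(\cdot)e$ and $u=v-N^{-1}B^*Py$. By \eqref{eq:weights} and \eqref{eq:G}, $\cE$ is a Hilbert space for the norm
\[
\|e\|_{\cE}^2=(Gy_0,y_0)+\int_{t_0}^T(Nv,v)\,dt,
\]
and each $L(t):\cE\to H$ is bounded.

\smallskip
\emph{Step 2: the cost.} Let $(y,u)$ be admissible and put $w=My-PBu$. Apply \eqref{eq:parts} to $y$ and to the function $\eta$ of \eqref{eq:fb}. By \eqref{eq:decouple}, for all $\tau$ and $h$,
\begin{equation}\label{eq:key}
(P(\tau)h,y(\tau))=\int_\tau^T\big[(M\xi,y)-(P\xi,Bu)\big]\,ds=\int_\tau^T(\Phi(s,\tau)h,w(s))\,ds .
\end{equation}
Now pair \eqref{eq:L} with $w(t)$, integrate in $t$, and exchange the integrals, which is allowed because $\Phi$ is bounded and $v,w$ are square integrable. Using \eqref{eq:key} at $(t_0,y_0)$ and at $(\tau,B(\tau)v(\tau))$, we get
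\[
\int_{t_0}^T(y,My-PBu)\,dt=(P(t_0)y_0,y_0)+\int_{t_0}^T(PBv,y)\,d\tau .
\]
Since $B^*Py=N(v-u)$, we have $(PB(v+u),y)=(Nv,v)-(Nu,u)$. Therefore
\begin{equation}\label{eq:square}
J(y,u)=(P(t_0)y_0,y_0)+\int_{t_0}^T(Nv,v)\,dt,
\end{equation}
that is, $(J_0y_0,y_0)+J(y,u)=\|e\|_{\cE}^2$.

\smallskip
\emph{Step 3: the kernel.} By Steps 1 and 2, $e\mapsto L(\cdot)e$ maps $\cE$ onto $\cH$, and
\[
\|y\|_{\cH}=\inf\{\|e\|_{\cE}:\ L(\cdot)e=y\}.
\]
The null space $Z=\bigcap_t\ker L(t)$ of this map is closed. So the map restricts to an isometry of $Z^\perp$ onto $\cH$, and $\cH$ is a Hilbert space. From \eqref{eq:L} we read off the adjoint of $L(t)$ for the inner product of $\cE$:
\begin{equation}\label{eq:adjoint}
L(t)^*z=\Big(G^{-1}\Phi^*(t,t_0)z,\ \ \tau\mapsto\mathbf 1_{\tau<t}\,N^{-1}(\tau)B^*(\tau)\Phi^*(t,\tau)z\Big).
\end{equation}
Hence \eqref{eq:K} says that $K(s,t)=L(s)L(t)^*$. Thus $K(\cdot,t)z$ lies in $\cH$, as the image of $L(t)^*z\in(\ker L(t))^\perp\subset Z^\perp$. Writing any $y\in\cH$ as $L(\cdot)e$ with $e\in Z^\perp$, we obtain
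\[
(y,K(\cdot,t)z)_{\cH}=(e,L(t)^*z)_{\cE}=(L(t)e,z)=(y(t),z).\qedhere
\]
\end{proof}

\subsection{Splitting the kernel}

Let $K^0$ and $K^1$ be the first and second terms of \eqref{eq:K}. They correspond to the two factors of $\cE$. This observation recovers \cite[Propositions~1 and~2]{AB22} and also identifies the space of $K^0$.

\begin{prop}
Under the hypotheses of Theorem~\ref{thm:main}, $\cH$ is the orthogonal sum of
\[
\{\Phi(\cdot,t_0)h:\ h\in H\}\qquad\text{and}\qquad\{y\in\cH:\ y(t_0)=0\}.
\]
The projections of $K(\cdot,t)z$ on these subspaces are $K^0(\cdot,t)z$ and $K^1(\cdot,t)z$, and their reproducing kernels are $K^0$ and $K^1$.
\end{prop}

\begin{proof}
Since $L(t_0)(y_0,v)=y_0$, every element of $Z$ has first component zero. So $Z^\perp$ is the orthogonal sum of $H\times\{0\}$ and $\{(0,v)\in Z^\perp\}$. The isometry of Step~3 carries these onto the two stated subspaces, and carries the two components of \eqref{eq:adjoint} to $K^0(\cdot,t)z$ and $K^1(\cdot,t)z$. For $y$ in either subspace, \eqref{eq:rep} is unchanged when $K(\cdot,t)z$ is replaced by its projection on that subspace.
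\end{proof}

\section{Application to control problems}\label{sec:control}

Identity \eqref{eq:square} solves the LQR. For fixed $y_0$ the cost is least exactly when $v=0$, which gives the feedback $u=-N^{-1}B^*Py$ and the value $(P(t_0)y_0,y_0)$.

Problems with costs or constraints at finitely many times $t_n$ are reduced in \cite{AB22}, through the representer theorem of \cite{MP05}, to trajectories of the form $y=\sum_nK(\cdot,t_n)z_n$. Under the hypotheses of Theorem~\ref{thm:main}, such a trajectory is the image of $\sum_nL(t_n)^*z_n\in Z^\perp$. By \eqref{eq:adjoint}, its cheapest control is therefore
\[
u(\tau)=-N^{-1}(\tau)B^*(\tau)\Big[P(\tau)y(\tau)-\sum_{n:\,t_n>\tau}\Phi^*(t_n,\tau)z_n\Big].
\]

\section*{Conclusion}

The kernel of \cite{AB22} is $L(s)L(t)^*$, where $L$ is the solution map of the optimal closed loop driven by an initial state and an external input. Seeing this requires no differentiability of $P$. Coercivity enters only through the linear theory of Section~\ref{sec:setting}. Unbounded control operators lie outside the scope of the theorem, and we have not treated them.

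\begin{thebibliography}{99}

\bibitem{AB22}
P.-C. Aubin-Frankowski and A. Bensoussan.
Operator-valued kernels and control of infinite dimensional dynamic systems.
In \emph{IEEE Conference on Decision and Control}, 2022.

\bibitem{A21}
P.-C. Aubin-Frankowski.
Linearly constrained linear quadratic regulator from the viewpoint of kernel methods.
\emph{SIAM J. Control Optim.}, 59(4):2693--2716, 2021.

\bibitem{Aro50}
N. Aronszajn.
Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{ABKalman}
P.-C. Aubin-Frankowski and A. Bensoussan.
The reproducing kernel Hilbert spaces underlying linear SDE estimation, Kalman filtering and their relation to optimal control.
arXiv:2208.07030, 2022.

\bibitem{AB24}
P.-C. Aubin-Frankowski and A. Bensoussan.
Reproducing kernel approach to linear-quadratic mean field control problems with additive noise.
IEEE conference paper, 2024.

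\bibitem{AB25}
P.-C. Aubin-Frankowski and A. Bensoussan.
Solving LQ stochastic control and defining the controllability Gramian through kernel methods.
IEEE conference paper, 2025.

\bibitem{Bro70}
R. W. Brockett.
\emph{Finite Dimensional Linear Systems}.
Wiley, 1970.

\bibitem{Mik}
K. M. Mikkola.
Riccati equations and optimal control of well-posed linear systems.
Manuscript of 2004, arXiv:1602.08618.

\bibitem{CDT}
C. Carmeli, E. De Vito, and A. Toigo.
Reproducing kernel Hilbert spaces and Mercer theorem.
arXiv:math/0504071, 2005.

\bibitem{CP76}
R. F. Curtain and A. J. Pritchard.
The infinite-dimensional Riccati equation for systems defined by evolution operators.
\emph{SIAM J. Control Optim.}, 14:951--983, 1976.

\bibitem{Gib79}
J. S. Gibson.
The Riccati integral equations for optimal control problems on Hilbert spaces.
\emph{SIAM J. Control Optim.}, 17:537--565, 1979.

\bibitem{Lions}
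J.-L. Lions.
\emph{Optimal Control of Systems Governed by Partial Differential Equations}.
Springer, 1971.

\bibitem{LT00}
I. Lasiecka and R. Triggiani.
\emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories}, Vol.~I.
Cambridge University Press, 2000.

\bibitem{MP05}
C. A. Micchelli and M. Pontil.
On learning vector-valued functions.
\emph{Neural Computation}, 17(1):177--204, 2005.

\end{thebibliography}
\end{document}
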